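# NEAR-OPTIMAL ROUNDING FOR ELLIPTIC CONTROL SYSTEMS: AN APPROXIMATION SCHEME IN THE ENERGY NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-Up Rounding (SUR) turns relaxed controls of an elliptic equation into binary controls whose states converge in $H^1$ under suitable grid refinement. On a given grid, however, its state error can exceed the smallest possible one by a power of the number $N$ of cells. We construct an algorithm that comes within a factor $1+\varepsilon$ of the smallest possible $H^1$ error. For smooth convex integral objectives that are strongly convex in $H^1$, it solves the integer problem up to $\varepsilon$ times its integrality gap. We treat well-posed linear second-order Dirichlet problems with bounded measurable coefficients on Lipschitz domains in any dimension $d\ge2$, quasi-uniform grids, and $M$ right-hand sides whose differences are constant per cell. Given the relaxed solution and its adjoint, the algorithm takes $M^{C\varepsilon^{-2d}}N^{c(d)}$ steps, where a convex problem on a patch of $O(\varepsilon^{-2d})$ cells counts as one step. For finite element instances with rational data and nonnegative quadratic objectives of this kind, it is an efficient polynomial-time approximation scheme. This class is NP-hard and has no fully polynomial scheme unless P = NP.

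**Key words.** Mixed-Integer Optimal Control, Rounding, Approximation Schemes

**AMS subject classifications.** 49M25, 90C11, 90C59, 68W25

## 1. Introduction

Let a bounded domain $\Omega\subset\mathbb R^d$, $d\ge 2$, be partitioned into cells $S_1,\dots,S_N$, and let $M\ge2$. We study the Mixed-Integer Optimal Control Problem (MIOCP)

$$
\text{(BC)}\qquad
\begin{aligned}
\min_{\omega}\ & F(\omega):=J(y(\omega))+\int_\Omega\sum_{i=1}^M\omega_ic_i\\
\text{s.t. }& Ay(\omega)=\sum_{i=1}^M\omega_if_i,\qquad \sum_{S}\sum_{i=1}^M m_{S,i}\,\omega_i|_S\le m_0,\\
&\omega:\Omega\to\{0,1\}^M\text{ constant per cell},\qquad\sum_{i=1}^M\omega_i=1.
\end{aligned}
$$

Here $A$ is an elliptic operator on a space $V\subset H_0^1(\Omega)$. The budget constraint has weights $m_{S,i}\in\{0,\dots,N\}$ and may be omitted. We assume that (BC) is feasible. Its relaxation is

$$
\text{(RC)}\qquad \min_\alpha\ F(\alpha)\quad\text{s.t. the same constraints with }[0,1]^M\text{ in place of }\{0,1\}^M.
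$$

We denote the optimal values by $F_{BC}$ and $F_{RC}$ and call $F_{BC}-F_{RC}$ the *integrality gap*.

Manns and Kirches [12] proved, without the budget constraint, that SUR along order conserving dissections yields states that converge in $V$ to the relaxed state. This settles the limit of vanishing mesh size. It leaves open how close an efficient algorithm can get to the best of the $M^N$ controls on a given grid. As the gap may be arbitrarily small, a fixed absolute accuracy does not answer this question. We answer it with Algorithm 1.1, whose ingredients are defined in Section 4.

> **Algorithm 1.1** Rounding with coded fluxes
>
> **Input:** a feasible point $\alpha$ of (RC) and $\varepsilon\in(0,1]$
> 1. Compute the state $x=y(\alpha)$ and the adjoint state $z$.
> 2. Record the best feasible binary control with state $x$, if there is one, and its objective value.
> 3. For each scale $R\in\mathcal R$ and each shift $\zeta$ of a dyadic dissection, minimize the upper bound (4.5) on $F$ by dynamic programming. Record the control and the bound.
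> 4. Return the control with the smallest recorded value.

SUR [16] and the combinatorial integral approximation [17] control the integrated deviation between relaxed and binary control. Multi-dimensional versions are analyzed in [12, 22], convergence rates in [8], and adaptive grids in [3]. These results compare the rounded control with the relaxation, not with the best binary control. For elliptic problems there are also exact methods without polynomial runtime bounds [4], penalty methods [7], and dual bounds for bilinear equations [15]. Manns and Severitt [13] give a conditional approximation guarantee for linearized trust-region subproblems. We are not aware of a polynomial-time algorithm that attains even a bounded ratio to the best state error.

**Contribution.** Under Assumption 3.1, Algorithm 1.1 returns a feasible $\omega$ with

$$
F(\omega)\le F(\omega^*)+\varepsilon\|y(\omega^*)-x\|_V^2\qquad\text{for every feasible binary }\omega^*.
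$$

The number of steps, which include convex solves on small patches, is polynomial in $N$ with an exponent independent of $\varepsilon$. If $J$ is strongly convex on $V$ and $\alpha$ solves (RC), this solves (BC) up to any prescribed fraction of the integrality gap. In particular, it yields $(1+\varepsilon)$-optimal rounding in $V$, the norm of the convergence theorem in [12]. We also prove that a runtime polynomial in $1/\varepsilon$ is impossible for this class unless P = NP. Pure $L^2$ tracking satisfies the displayed estimate, but we obtain no relative guarantee for it. The constants are large, and we make no claim of practical efficiency.

The main step is Theorem 4.4. It shows that the flux of a square-integrable balance law through each face of a randomly shifted dyadic dissection can be replaced by a number of parameters *independent of $N$*, at a small relative error. Dynamic programming on shifted dissections is due to Arora [2], whose number of portals grows logarithmically. For tours, [9] avoids this growth by a different argument. Averaging Haar expansions over random dyadic lattices goes back to [14]. We also use equilibrated residuals [11] and a strengthened Cauchy–Schwarz inequality as in multilevel methods [21]. Negative Sobolev norms are localized through fluxes in [1].

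**Structure of the remainder.** Section 2 shows that SUR has no bounded approximation ratio. Section 3 states the assumptions and estimates the state through residuals of balance laws. Section 4 compresses their fluxes and analyzes Algorithm 1.1. Section 5 derives the approximation scheme, Section 6 proves hardness, and Section 7 concludes.

**Notation.** We write $Dv=(v,\nabla v)\in\mathbb R^{1+d}$, with unit vectors $e_0,\dots,e_d$, and $\|v\|_V=\|Dv\|_{L^2}$. Functions on $\Omega$ are extended by zero. Neighborhoods refer to the maximum norm. We abbreviate $f_\omega=\sum_i\omega_if_i$ and $c_\omega=\sum_i\omega_ic_i$. Constants $C,C_0,C_1,\dots$ depend only on $d$ and the number $\Lambda$ in Assumption 3.1. For the mesh size $h$, a set $O$ and a field $p=(p_0,\dots,p_d)$, we put

$$
\|p\|_{h,O}^2=\int_O h^2p_0^2+p_1^2+\dots+p_d^2,\qquad |v|_{h,O}^2=\int_O h^{-2}v^2+|\nabla v|^2,
$$

and omit $O=\mathbb R^d$. The *residual* of $p$ is the functional $\operatorname{res}p:v\mapsto\int p\cdot Dv$.

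## 2. What does SUR achieve on a fixed grid?

For $M=2$ and cells of equal volume, SUR guarantees [16]

$$
\max_k\Big|\int_{S_1\cup\dots\cup S_k}\alpha_1-\omega_1\Big|\le\tfrac12|S_1|.\tag{2.1}
$$

The combinatorial integral approximation minimizes the left-hand side, so it satisfies (2.1) too. This property can force a poor state.

**Example 2.1.** Let $\Omega=(0,1)^d$, $V=H^1_0(\Omega)$, $A=-\Delta$, $f_1=1$ and $f_2=0$. Use cubes of side $b=1/(2k)$, where $k\ge4$ is a power of two. Order them so that the cells of $Q=(0,\frac12)^d$ come first, as along the Hilbert curve. Put $m=k^{d-1}$. Let $\alpha_1=1/m$ on the $m$ cells of $Q$ that touch $\{s_1=\frac12\}$, let $\alpha_1=1-1/m$ on their mirror images in this hyperplane, and let $\alpha_1=0$ elsewhere.

Since $\int_Q\alpha_1=b^d$, every $\omega$ satisfying (2.1) has $\omega_1=1$ on a cell of $Q$. By Lemma 3.2 below, its state error in $V$ is at least $b^{1+d/2}/C$. Rounding to the nearest integer instead gives a deviation $r$ with mean zero on each mirror pair. By Poincaré's inequality, its state error is at most $Cb\|r\|_{L^2}\le Cb^{1+d/2}m^{-1/2}$. The ratio of the two errors is therefore at least $N^{(d-1)/(2d)}/C$.

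SUR nevertheless suggests the remedy. Its integrated deviation is a flux that transports $\alpha-\omega$ along the Hilbert curve, and this flux crosses the boundary of each dyadic cube at most twice. We allow a larger, but still bounded, number of flux parameters per cube and optimize over them.

## 3. State vector estimates from balance laws

**Assumption 3.1.** *For some $\Lambda\ge2$, the following hold.*

1. *$\Omega$ is a bounded Lipschitz domain. For each $w\in H^1(\mathbb R^d)$ there is $w_0\in H_0^1(\Omega)$ with $\|w-w_0\|_{H^1(\mathbb R^d)}\le\Lambda\|w\|_{H^1(\mathbb R^d\setminus\bar\Omega)}$.*
2. *Each cell has diameter at most $h$ and contains a ball of radius $h/\Lambda$, where $1/(\Lambda N)\le h\le1$.*
3. *Either $V=H_0^1(\Omega)$ (continuous case), or $V$ consists of the continuous piecewise affine functions in $H_0^1(\Omega)$ on a conforming triangulation of $\Omega$ (finite element case). In the latter case, each simplex lies in one cell and contains a ball of radius $h/\Lambda$, and each cell contains the support of a nodal basis function of $V$.*
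4. *$\langle Ay,v\rangle=\int_\Omega aDy\cdot Dv$ for a measurable matrix field with $|a|\le\Lambda$, and $A:V\to V^*$ is invertible with $\|A^{-1}\|\le\Lambda$.*
5. *$c_i\in L^1(\Omega)$, $f_i\in L^2(\Omega)$, and the differences $f_i-f_k$ are constant per cell.*
6. *$J(y)=\int_\Omega j(s,Dy(s))\,ds$. The integrand is measurable in $s$ and convex in its second argument, with a $\Lambda$-Lipschitz gradient $j'$ in that argument. Moreover, $j(\cdot,0)\in L^1$ and $j'(\cdot,0)\in L^2$.*

Every bounded Lipschitz domain satisfies item 1 for some $\Lambda$: subtract from $w$ an extension of its exterior part. The operator need not be symmetric or coercive.

From now on we fix a feasible point $\alpha$ of (RC) and write

$$
x=y(\alpha),\qquad r_\omega=f_\omega-f_\alpha,\qquad u_\omega=y(\omega)-x=A^{-1}r_\omega .
$$

**Lemma 3.2.** *Under Assumption 3.1, $C^{-1}h\|r_\omega\|_{L^2}\le\|u_\omega\|_V\le\Lambda\|r_\omega\|_{L^2}$.*

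*Proof.* The upper bound is immediate. The function $r_\omega$ has a constant value $r_S$ on each cell $S$. Each cell supports some $\phi_S\in V$ with $\int\phi_S\ge h^d/C$ and $\|\phi_S\|_V^2\le Ch^{d-2}$. Testing $Au_\omega=r_\omega$ with $\sum_Sr_S\phi_S$ gives the lower bound. ∎

The algorithm replaces $Du_\omega$ by a field $U$ that can be chosen independently on different cells. We take $U$ from a space $Y$ and use a second test space $Z$.

- In the continuous case, $Y=L^2(\Omega)^{1+d}$ and $Z=H^1(\mathbb R^d)$.
- In the finite element case, $Y$ consists of the fields with $U_0$ affine and $U_1,\dots,U_d$ constant on each simplex. The space $Z\subset H^1(\mathbb R^d)$ consists of the continuous piecewise multilinear functions on the lattice $(h/k_0)\mathbb Z^d$. The integer $k_0=k_0(d,\Lambda)$ is fixed in the next proof.

To $(\omega,U)$ we attach the fields

$$
p^\circ=aU-r_\omega e_0,\qquad p^{0k}=U_0e_k+U_ke_0\quad(1\le k\le d),\qquad p^{ik}=U_ie_k-U_ke_i\quad(1\le i<k\le d).
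$$

We index these $1+d(d+1)/2$ fields by $\nu$. The test space $X^\nu$ is $V$ for $p^\circ$ and $Z$ for the others. If $U=Du_\omega$, then the state equation, integration by parts and Lemma 3.2 give

$$
\operatorname{res}p^\nu=0\text{ on }X^\nu,\qquad \|p^\nu\|_h\le C_0\|u_\omega\|_V.\tag{3.1}
$$

Conversely, small residuals force $U$ to be close to $Du_\omega$.

**Lemma 3.3.** *Under Assumption 3.1, all binary controls $\omega$ and all $U\in Y$ satisfy*

$$
\|U-Du_\omega\|_{L^2}^2\le C_1\sum_\nu\|\operatorname{res}p^\nu\|_{(X^\nu)^*}^2 .
$$

*Proof.* Let $\varrho^2=\sum_{0\le i<k\le d}\|\operatorname{res}p^{ik}\|^2_{H^{-1}(\mathbb R^d)}$, and define $\varrho_Z$ in the same way with the norm of $Z^*$. Put $\beta(\xi)=(1,\mathrm i\xi)$. The Fourier transform of $\operatorname{res}p^{ik}$ is $\beta_i\hat U_k-\beta_k\hat U_i$, and Lagrange's identity reads

$$
|\beta|^{-2}\sum_{i<k}|\beta_i\hat U_k-\beta_k\hat U_i|^2=\operatorname{dist}(\hat U,\mathbb C\beta)^2.
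$$

Projecting $\hat U$ onto $\mathbb C\beta$ thus gives $w\in H^1(\mathbb R^d)$ with $\|U-Dw\|_{L^2(\mathbb R^d)}=\varrho$. Since $U=0$ outside $\Omega$, item 1 provides $w_0\in H_0^1(\Omega)$ with $\|U-Dw_0\|_{L^2}\le(1+\Lambda)\varrho$. In the continuous case, this proves

$$
\min_{w\in V}\|U-Dw\|_{L^2}\le C\varrho_Z.\tag{3.2}
$$

In the finite element case we use Veeser's theorem [20, Cor. 3.1]. For a shape-regular triangulation of a Lipschitz domain and $w_0\in H^1_0(\Omega)$, it bounds $\min_{v\in V}\|\nabla(w_0-v)\|_{L^2}$ by $C$ times the $L^2$ distance of $\nabla w_0$ from the piecewise constant fields. Here that distance is at most $C\varrho$. The Scott–Zhang projection $\Pi$ onto $V$ satisfies $\|g-\Pi g\|_{H^1}\le C\|\nabla g\|_{L^2}$ for $g\in H^1_0(\Omega)$ [18]. Taking $g=w_0-v$ with the minimizing $v$, we get $\|w_0-\Pi w_0\|_{H^1}\le C\varrho$. Hence the minimizing difference $G=U-Dw\in Y$ in (3.2) satisfies $\|G\|_{L^2}\le C\varrho$.

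To replace $\varrho$ by $\varrho_Z$, let $v\in H^1(\mathbb R^d)$. Choose a quasi-interpolant $v_Z\in Z$ such that $g=v-v_Z$ satisfies $\|g\|_{L^2}\le Ch k_0^{-1}\|\nabla v\|_{L^2}$ and $\|\nabla g\|_{L^2}\le C\|\nabla v\|_{L^2}$. The residuals of the $p^{ik}$ do not change when $U$ is replaced by $G$. Integration by parts on each simplex $\tau$ and inverse estimates for $G$ yield

$$
|\operatorname{res}p^{ik}(g)|\le C\sum_\tau\|G\|_{L^2(\tau)}\big(h^{-1}\|g\|_{L^2(\tau)}+h^{-1/2}\|g\|_{L^2(\partial\tau)}\big)\le Ck_0^{-1/2}\|G\|_{L^2}\|\nabla v\|_{L^2}.
$$

The last step uses $\|g\|_{L^2(\partial\tau)}^2\le C\|g\|_{L^2(\tau)}(h^{-1}\|g\|_{L^2(\tau)}+\|\nabla g\|_{L^2(\tau)})$. Therefore $\|G\|_{L^2}\le C\varrho_Z+Ck_0^{-1/2}\|G\|_{L^2}$ with $C$ independent of $k_0$. A sufficiently large $k_0$ gives (3.2).

In both cases, the minimizer $w$ in (3.2) satisfies

$$
\langle A(w-u_\omega),v\rangle=\int a(Dw-U)\cdot Dv+\operatorname{res}p^\circ(v)\qquad(v\in V).
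$$

The bound on $A^{-1}$ and the triangle inequality complete the proof. ∎

## 4. Coded fluxes on multi-dimensional domains

Assumption 3.1 holds throughout this section. Subsection 4.1 associates a flux with every balance law, Subsection 4.2 compresses this flux, and Subsection 4.3 optimizes over the compressed fluxes.

Let $K\ge32$ be a power of two that exceeds a sufficiently large constant. Let $n$ be the smallest power of two with $n\ge\max\{K,1/h,N+30\}$, so that $n\le C(N+K)$. Since $\Omega$ is connected, its diameter is at most $Nh$. After a translation, its $10h$-neighborhood lies in $(0,nh)^d$. The letter $X$ stands for either $V$ or $Z$.

### 4.1. Fluxes through lattice facets

We assign each cell to one cube $E$ of the lattice $h\mathbb Z^d$ that meets it. If $B$ is a union of lattice cubes, $[B]$ denotes the union of the cells assigned to them.

A *flux* $\varphi$ is a function on the lattice hyperplanes $H$ that is constant on each lattice facet and has bounded support. We set

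$$
\|\varphi\|^2=h\sum_H\|\varphi\|_{L^2(H)}^2,\qquad\langle\varphi,v\rangle_B=\int_{\partial B}\pm\varphi v .
$$

The sign is positive where the outer normal of $B$ is a positive coordinate direction, and negative otherwise. Let $\Gamma_B$ be the $9h$-neighborhood of $\partial B$, and let $B^+=B\cup\Gamma_B$.

**Lemma 4.1.** *Let $p\in L^2(\Omega)^{1+d}$ satisfy $\operatorname{res}p=0$ on $X$. Then there is a flux $\varphi$, supported in $(0,nh)^d$, with $\|\varphi\|\le C\|p\|_h$ and*

$$
\Big|\int_{[B]}p\cdot Dv-\langle\varphi,v\rangle_B\Big|\le C\|p\|_{h,\Gamma_B}\|\nabla v\|_{L^2(\Gamma_B)}
$$

*for all $v\in X$ and all cubes $B$ that are unions of lattice cubes.*

*Proof.* Take a partition of unity $(\theta_E)$ with $\theta_E$ supported in the $h$-neighborhood of $E$ and $|\nabla\theta_E|\le C/h$. Let $\pi_Ev$ be $\theta_Ev$ in the continuous case and its nodal interpolant in the finite element case. Then $\pi_E$ maps $X$ to $X$, and $\sum_E\pi_Ev=v$. Moreover, $\pi_Ev$ is supported in the $2h$-neighborhood $E^*$ of $E$, and $|\pi_Ev|_h\le C|v|_{h,E^*}$. Define

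$$
L_{EE'}(v)=\int_{[E]}p\cdot D\pi_{E'}v-\int_{[E']}p\cdot D\pi_Ev .
$$

This expression is antisymmetric in $E,E'$. Since $\operatorname{res}p(\pi_Ev)=0$, its sum over $E'$ is $\int_{[E]}p\cdot Dv$. Counting each pair once, in a fixed order, we obtain

$$
\int_{[B]}p\cdot Dv=\sum_{(E,E')}(\mathbf 1_{E\subset B}-\mathbf 1_{E'\subset B})L_{EE'}(v).
$$

Only pairs at distance at most $3h$, of which one cube meets $\Omega$, contribute. For such a pair let $O$ be the smallest box containing $E^*\cup E'^*$. Its sides lie between $5h$ and $9h$, and $|L_{EE'}(v)|\le C\|p\|_{h,O}|v|_{h,O}$. By the Hahn–Banach theorem, $L_{EE'}$ extends to $H^1(O)$ with the same bound. In particular, $|L_{EE'}(1)|\le Ch^{d/2-1}\|p\|_{h,O}$.

Join $E$ to $E'$ by a shortest chain of lattice cubes with common facets. Let $\varphi_{EE'}$ have density $h^{1-d}L_{EE'}(1)$ on these facets, oriented from $E$ to $E'$. Then $\|\varphi_{EE'}\|\le C\|p\|_{h,O}$. Consider on $H^1(O)$ the functional

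$$
v\mapsto(\mathbf 1_{E\subset B}-\mathbf 1_{E'\subset B})L_{EE'}(v)-\langle\varphi_{EE'},v\rangle_B .
$$

It is zero unless $O$ meets $\partial B$, in which case $O\subset\Gamma_B$. By the trace inequality it is bounded by $C\|p\|_{h,O}|v|_{h,O}$. It vanishes on constants, so Poincaré's inequality improves this bound to $C\|p\|_{h,O}\|\nabla v\|_{L^2(O)}$. The boxes $O$ have bounded overlap, and hence $\varphi=\sum\varphi_{EE'}$ has the required properties. ∎

### 4.2. Compression on shifted dissections

For a *shift* $\zeta\in\{0,\dots,n-1\}^d$, we repeatedly bisect the *root* $-h\zeta+[0,2nh]^d$ into *dyadic cubes*. A cube or face of side $\sigma h$ has *size* $\sigma$. The dyadic cubes of size $K$ are called *leaves*. The symbol $\mathbb E$ denotes the average over all shifts.

A hyperplane $H=\{s_i=th\}$, $t\in\mathbb Z$, through the interior of the root has a *level* $\ell(H)$, the largest power of two dividing $t+\zeta_i$. For $0<t<n$ and every power of two $\sigma$,

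$$
\mathbb P[\ell(H)\ge\sigma]\le1/\sigma.\tag{4.1}
$$

If $\ell(H)\ge K$, the faces in $H$ of dyadic cubes of size $\ell(H)$ are called *walls*. Equivalently, a wall is the common face of two children of a dyadic cube of size at least $2K$. Every face of a dyadic cube of size at least $K$ lies in one wall or in the boundary of the root.

On a wall we use the tensor Haar system, normalized to the values $\pm1$. Each dyadic subface of size $\sigma\ge2$ carries $2^{d-1}-1$ Haar functions $\chi$, which are said to have size $\sigma$. On the wall, a flux equals its mean plus a sum $\sum_\chi b_\chi\chi$.

**Definition 4.2 (Coded flux).** *Given a scale $R>0$, let $\delta$ be the largest integer power of two not exceeding $Rh^{-d/2}n^{-2d}$. A **code** on a wall of size $\ell$ is a function $\mu+\sum_\chi b_\chi\chi$ such that*

1. *only Haar functions of size greater than $\ell/K$ occur,*
2. *$\mu\in\delta\mathbb Z$ and $b_\chi\in\{0\}\cup\{\pm\delta(1+1/K)^k:k\in\mathbb N_0\}$, and*
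3. *$|\mu|,|b_\chi|\le n^{2d+2}\delta$.*

*A **coded flux** $\psi$ consists of one code per wall and is zero on the boundary of the root.*

A code has fewer than $K^{d-1}$ Haar coefficients, each with at most $CK\log n$ possible values. Since $(\log n)^k\le k!\,n$, the number of codes on a wall is at most

$$
2^{CK^{d-1}\log K}\,n^{2d+3}.\tag{4.2}
$$

Let $b_\chi$ be the coefficients of a flux $\varphi$ on a wall of size $\ell$. We put $b'_\chi=0$ if $\chi$ has size at most $\ell/K$. Otherwise, $b'_\chi$ is $b_\chi$ rounded toward zero in $\{0\}\cup\{\pm\delta(1+1/K)^k:k\in\mathbb Z\}$. The next lemma makes these changes on all walls at once without altering the divergence. Its $L^2$ bound does not depend on the number of levels.

**Lemma 4.3.** *Let $\varphi$ be a flux supported in $(0,nh)^d$. For each shift there is a divergence-free field $W\in L^2(\mathbb R^d)^d$, supported in the root, with normal component $W_\perp$ on the walls, such that $\varphi-W_\perp$ has the Haar coefficients $b'_\chi$ on every wall. Moreover,*

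$$
\mathbb E\|W\|_{L^2}^2\le\frac CK\|\varphi\|^2,\qquad\|W\|_{L^\infty}\le C\log n\,\|\varphi\|_{L^\infty}.
$$

*Proof.* **Construction.** Let $\chi$ be a Haar function of size $\sigma$ on a subface $I$ of a wall in $H=\{s_i=th\}$. One of its tensor factors, say the one in direction $k\ne i$, has mean zero. Let $\Xi$ be the antiderivative of $\chi$ in $s_k$ that is supported in $I$. With $\vartheta(s_i)=(1-|s_i-th|/(\sigma h))_+$, define

$$
w_\chi=\vartheta\chi\,e_i-\vartheta'\Xi\,e_k=\partial_k(\vartheta\Xi)\,e_i-\partial_i(\vartheta\Xi)\,e_k .
$$

This field is divergence-free, bounded by $2$, and supported in the two dyadic cubes of size $\sigma$ adjacent to $I$. Its normal component on $H$ is $\chi$. It has two further properties.

(a) Its normal component vanishes on the boundary of the union of these two cubes. Hence it vanishes on all hyperplanes other than $H$ of level at least $\sigma$, and on the boundary of the root.

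(b) On each dyadic cube of size $\sigma/2$, its $l$-th component is an affine function of $s_l$ alone, for every $l$. Hence it is the gradient of a polynomial on that cube, and its normal component is constant on each wall of size at most $\sigma/2$.

Thus $w_\chi$ contributes only a constant on each wall other than its own. It follows that

$$
W=\sum_\chi(b_\chi-b'_\chi)w_\chi,
$$

summed over all walls, produces the coefficients $b'_\chi$.

Let $W_\sigma$ be the part of the sum with size $\sigma$, and let

$$
q_\sigma^2=(\sigma h)^d\sum_{\chi\text{ of size }\sigma}|b_\chi-b'_\chi|^2.
$$

Fields of equal size have bounded overlap. Therefore every partial sum of $W_\sigma$ has $L^2$ norm at most $Cq_\sigma$. Bounded overlap and $|b_\chi-b'_\chi|\le\|\varphi\|_{L^\infty}$ also give the $L^\infty$ bound.

**Different sizes are almost orthogonal.** Let $\sigma'<\sigma$, and let $\chi$ have size $\sigma'$. If both cubes supporting $w_\chi$ lie in one dyadic cube of size $\sigma/2$, then $\int w_\chi\cdot W_\sigma=0$. Indeed, $W_\sigma$ is the gradient of a polynomial there by (b), and $w_\chi$ is divergence-free on $\mathbb R^d$.

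All remaining fields of size $\sigma'$ are supported in the $\sigma'h$-neighborhood $\Sigma$ of the boundaries of the dyadic cubes of size $\sigma/2$. The set $\Sigma$ occupies a fraction at most $C\sigma'/\sigma$ of each such cube, and $W_\sigma$ is affine on the cube. Hence $\|W_\sigma\|_{L^2(\Sigma)}\le C(\sigma'/\sigma)^{1/2}q_\sigma$, and

$$
\Big|\int W_\sigma\cdot W_{\sigma'}\Big|\le C(\sigma'/\sigma)^{1/2}q_\sigma q_{\sigma'}.
$$

Since the sizes are powers of two, summation gives $\|W\|_{L^2}^2\le C\sum_\sigma q_\sigma^2$.

**Averaging.** On each hyperplane $H$, let $P_\sigma$ be the orthogonal projection onto the Haar functions of size $\sigma$ of the shifted dyadic system in $H$. Define

$$
\gamma_{\sigma,H}=\begin{cases}1,&\ell(H)\ge K\sigma,\\ 1/K,&\sigma\le\ell(H)<K\sigma,\\ 0,&\ell(H)<\sigma.\end{cases}
$$

On walls we have $|b_\chi-b'_\chi|\le\gamma_{\sigma,H}|b_\chi|$. Since $\|\chi\|_{L^2(H)}^2=(\sigma h)^{d-1}$, this gives

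$$
q_\sigma^2\le\sigma h\sum_H\gamma_{\sigma,H}^2\|P_\sigma\varphi\|^2_{L^2(H)}.
$$

The factor $\gamma_{\sigma,H}$ depends only on the component of $\zeta$ normal to $H$, while $P_\sigma\varphi$ depends only on the other components. They are therefore independent. By (4.1), $\mathbb E\gamma_{\sigma,H}^2\le2/(K\sigma)$. Bessel's inequality now yields

$$
\sum_\sigma\mathbb Eq_\sigma^2\le\frac{2h}K\sum_H\mathbb E\sum_\sigma\|P_\sigma\varphi\|_{L^2(H)}^2\le\frac2K\|\varphi\|^2.\qquad∎
$$

For a leaf $B$, a field $p$ and a coded flux $\psi$, let $\eta_B(p,\psi)$ be the smallest $\eta\ge0$ such that

$$
\Big|\int_{[B]}p\cdot Dv-\langle\psi,v\rangle_B\Big|\le\eta\,\|v\|_{H^1(B^+)}\qquad\text{for all }v\in X.
$$

This number is finite and depends only on $p|_{[B]}$, $\psi|_{\partial B}$ and $X|_{B^+}$.

**Theorem 4.4 (Structure of balance laws).** *Let $p\in L^2(\Omega)^{1+d}$ and $R>0$.*

1. *For every shift and every coded flux $\psi$, we have $\|\operatorname{res}p\|_{X^*}^2\le2^d\sum_B\eta_B(p,\psi)^2$.*
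2. *If $\operatorname{res}p=0$ on $X$ and $\|p\|_h\le R$, then there are coded fluxes $\psi_\zeta$, one for each shift, with $\mathbb E\sum_B\eta_B(p,\psi_\zeta)^2\le CR^2/K$.*

*Proof.* The terms $\langle\psi,v\rangle_B$ cancel when summed over the leaves, and each point lies in at most $2^d$ sets $B^+$. The Cauchy–Schwarz inequality gives the first claim.

For the second, take $\varphi$ from Lemma 4.1 and $W$ from Lemma 4.3, and put $\tilde\psi=\varphi-W_\perp$ on the walls. Since $\|\varphi\|_{L^\infty}\le h^{-d/2}\|\varphi\|\le Cn^{2d}\delta$, the means and Haar coefficients of $\tilde\psi$ are bounded by $Cn^{2d}\delta\log n\le n^{2d+2}\delta$. Round the means toward zero in $\delta\mathbb Z$ and delete the Haar coefficients of modulus below $\delta$. The result is a coded flux $\psi_\zeta$ with $|\psi_\zeta-\tilde\psi|\le K^{d-1}\delta$.

The divergence theorem gives $\langle W_\perp,v\rangle_B=\int_BW\cdot\nabla v$. Together with Lemma 4.1 and the trace inequality $\|v\|_{L^2(\partial B)}\le Ch^{-1/2}\|v\|_{H^1(B)}$, this shows

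$$
\eta_B(p,\psi_\zeta)\le C\|p\|_{h,\Gamma_B}+\|W\|_{L^2(B)}+CK^{d-1}\delta\,(Kh)^{(d-1)/2}h^{-1/2}.
$$

We square, sum over the leaves and average. A fixed point of $\Omega$ lies in some $\Gamma_B$ with probability at most $C/K$, so the first term contributes at most $CR^2/K$. The same holds for the second term by Lemma 4.3. There are $(2n/K)^d$ leaves, so the third term contributes at most $CK^{2d-3}R^2n^{-3d}h^{-2}\le CR^2/K$, where we used $n\ge\max\{K,1/h\}$. ∎

### 4.3. Analysis of the algorithm

A *step* is an arithmetic operation, a comparison, an integral of the data over a cell, or a *local solve*. A local solve is the minimization of (4.4) over $U$ on one leaf, with all other arguments fixed. It is an unconstrained strongly convex problem on a patch of $O(K^d)$ cells. Corollary 5.3 shows when local solves are linear systems of size independent of $N$.

**Theorem 4.5 (Guarantee for Algorithm 1.1).** *Let Assumption 3.1 hold, let $\alpha$ be feasible for (RC), and let $\varepsilon\in(0,1]$. After one state solve and one adjoint solve, Algorithm 1.1 takes at most $M^{C\varepsilon^{-2d}}N^{c(d)}$ steps, where $c(d)$ depends only on $d$. It is deterministic and returns a feasible point $\omega$ of (BC) such that*

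$$
F(\omega)\le F(\omega^*)+\varepsilon\|y(\omega^*)-y(\alpha)\|_V^2\tag{4.3}
$$

*for every feasible point $\omega^*$ of (BC).*

*Proof.* **A local upper bound.** Define the adjoint state $z\in V$ by $\langle Av,z\rangle=J'(x)v$ for all $v\in V$. Put

$$
g(s,\xi)=j(s,Dx(s)+\xi)-j'(s,Dx(s))\cdot\xi .
$$

Since $J'(x)u_\omega=\int zr_\omega$, we have $F(\omega)=\int_\Omega g(\cdot,Du_\omega)+zr_\omega+c_\omega$. The gradient of $g(s,\cdot)$ is $\Lambda$-Lipschitz and vanishes at zero. With $t=\varepsilon/2$, Young's inequality gives

$$
g(\cdot,Du_\omega)\le g(\cdot,U)+t|U|^2+\frac{\Lambda^2}t|U-Du_\omega|^2 .
$$

Let $\psi=(\psi^\nu)_\nu$ consist of one coded flux for each field $p^\nu$ of Section 3. For a leaf $B$, set

$$
\Phi_B(\omega,U,\psi)=\int_{[B]}\big(g(\cdot,U)+t|U|^2+zr_\omega+c_\omega\big)+\frac{2^d\Lambda^2C_1}t\sum_\nu\eta_B(p^\nu,\psi^\nu)^2,\tag{4.4}
$$

where $\eta_B(p^\nu,\psi^\nu)$ uses the test space $X^\nu$. Lemma 3.3 and the first part of Theorem 4.4 imply

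$$
F(\omega)\le\sum_B\Phi_B(\omega,U,\psi)\tag{4.5}
$$

for every scale, every shift and all $(\omega,U,\psi)$ with $U\in Y$. Thus each value recorded by the algorithm bounds the objective of the corresponding control from above.

**The scales.** Let $\omega^*$ be feasible. If $r_{\omega^*}=0$, then $y(\omega^*)=x$. The condition $r_\omega=0$ restricts the modes on each cell separately, and under it $F$ is a sum of cell costs. The knapsack recursion over the cells and the budgets $0,\dots,N^2$ finds the best such control. This is line 2 of the algorithm, and it ensures (4.3) in this case.

Otherwise, let $b=\max_S\|r_{\omega^*}\|_{L^2(S)}>0$. This is one of the $MN$ numbers $\|f_i-f_\alpha\|_{L^2(S)}$. Lemma 3.2 gives $hb/C\le\|u_{\omega^*}\|_V\le\Lambda\sqrt N\,b$. We can therefore list a set $\mathcal R$ of at most $CMN\log(2N)$ powers of two that contains, for each such $\omega^*$, a scale with

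$$
C_0\|u_{\omega^*}\|_V\le R\le2C_0\|u_{\omega^*}\|_V .
$$

Take this $R$ and $U=Du_{\omega^*}$. By (3.1), the second part of Theorem 4.4 applies to every $p^\nu$. Adding the expectations over $\nu$, we find one shift and coded fluxes $\psi$ with

$$
\sum_B\Phi_B(\omega^*,Du_{\omega^*},\psi)\le F(\omega^*)+\Big(t+\frac C{tK}\Big)\|u_{\omega^*}\|_V^2 .
$$

We choose $K$ as the least power of two above $C_2\varepsilon^{-2}$, with $C_2$ so large that the bracket is at most $\varepsilon$. The smallest recorded value is then at most the right-hand side of (4.3). Together with (4.5), this proves (4.3).

**Dynamic programming.** It remains to minimize the right-hand side of (4.5) for fixed $R$ and $\zeta$, subject to the budget. We build a table for every dyadic cube $Q$ of size at least $K$. An index consists of an integer $m\in\{0,\dots,N^2\}$ and, for each $\nu$, the codes on the at most $2d$ walls that contain the faces of $Q$. The entry is the minimum of $\sum_{B\subset Q}\Phi_B$ over the controls on $[Q]$ of total weight $m$, the fields $U$ on $[Q]$, and the codes on the walls inside $Q$. It is $+\infty$ if there is no such control.

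A leaf has at most $CK^d$ cells. We enumerate their modes and perform one local solve for each choice. The minimum over $U$ is attained because $\Phi_B$ is continuous and strongly convex in $U$.

For a larger cube, each face of a child lies in a face of $Q$ or is one of the $d2^{d-1}$ walls between the children. Once the codes on these walls and the division of $m$ among the children are fixed, the children's problems are independent. We enumerate these choices and add the corresponding entries. At the root we minimize over $m\le m_0$, and backtracking recovers the control.

The number of walls in one update and the number of fields $p^\nu$ depend only on $d$. There are $n^d$ shifts and at most $Cn^d$ cubes per shift. By (4.2) and $n\le C(N+K)$, the total number of steps over all scales is at most $M^{CK^d}N^{c(d)}$. ∎

## 5. Solving (BC) up to a fraction of the integrality gap

For a strongly convex objective, the error term in (4.3) is controlled by the gap itself.

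**Theorem 5.1.** *Let Assumption 3.1 hold, and suppose that*

$$
J(w)\ge J(v)+J'(v)(w-v)+\Lambda^{-1}\|w-v\|_V^2\qquad\text{for all }v,w\in V.\tag{5.1}
$$

*Let $\varepsilon\in(0,1]$. Applied to a solution $\alpha$ of (RC) with accuracy $\varepsilon/\Lambda$, Algorithm 1.1 returns a feasible point $\omega$ of (BC) with*

$$
F(\omega)-F_{BC}\le\varepsilon\,(F_{BC}-F_{RC}).
$$

*The step bound of Theorem 4.5 applies. If $F_{RC}\ge0$, then $F(\omega)\le(1+\varepsilon)F_{BC}$.*

*Proof.* Let $\omega^*$ solve (BC). The feasible set of (RC) is convex, so the optimality of $\alpha$ gives $J'(x)u_{\omega^*}+\int(c_{\omega^*}-c_\alpha)\ge0$. By (5.1), $\|u_{\omega^*}\|_V^2\le\Lambda(F_{BC}-F_{RC})$. We insert this into (4.3). ∎

The algorithm therefore also certifies the lower bound

$$
F_{BC}\ge F_{RC}+\frac{F(\omega)-F_{RC}}{1+\varepsilon},
$$

which closes at least the fraction $1/(1+\varepsilon)$ of the gap.

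Condition (5.1) holds, for suitable $\Lambda$, for $J(y)=\frac12\|y-y_d\|_{L^2}^2+\frac\kappa2\|\nabla y\|_{L^2}^2$ with fixed $\kappa>0$. A Tikhonov term $\frac\gamma2\|f_\omega\|_{L^2}^2$ is linear on binary controls and is included by setting $c_i=\frac\gamma2f_i^2$. The choice $J(y)=\|y-y_d\|_V^2$, $c_i=0$, gives the counterpart of Example 2.1.

**Corollary 5.2 (Near-optimal rounding).** *Let items 1–5 of Assumption 3.1 hold. Let $y_d\in V$, for instance the state of any measurable relaxed control. After solving (RC) for this objective, Algorithm 1.1 computes within the bound of Theorem 4.5 a feasible binary control with*

$$
\|y(\omega)-y_d\|_V\le(1+\varepsilon)\min_{\omega^*\text{ feasible for (BC)}}\|y(\omega^*)-y_d\|_V .
$$

We call a finite element instance *rational* if $h$ and the mesh nodes are rational and, on each simplex, $a$, $f_i$ and $c_i$ are rational constants and $j$ is a rational polynomial of degree at most two in $(s,\xi)$.

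**Corollary 5.3.** *Fix $d$ and $\Lambda$. For rational instances of encoding length $L$ that satisfy Assumption 3.1 and (5.1), a control as in Theorem 5.1 can be computed on a Turing machine in time $M^{C\varepsilon^{-2d}}L^{c'(d)}$. For fixed $M$ and nonnegative objectives, this is an efficient polynomial-time approximation scheme.*

*Proof.* We may take $\varepsilon$, $\Lambda$ and all constants to be rational. Problem (RC) is a rational convex quadratic program, and such programs can be solved exactly in polynomial time [10]. The functions $x$ and $z$ solve rational linear systems.

The spaces $Y|_{[B]}$ and $X^\nu|_{B^+}$ have dimension at most $CK^d$. All their Gram matrices and load vectors are integrals of rational polynomials over rational polytopes, either full-dimensional or contained in axis-parallel hyperplanes. They are computable exactly in polynomial time. Thus $\Phi_B$ is a rational strongly convex quadratic function of $U$, and a local solve is a linear system. The codes and leaf values have bit length polynomial in $L$ and $K$. So do the table entries, which are sums of at most $Cn^d$ leaf values. ∎

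## 6. Limits of approximation

We show that the scheme cannot be made exact or polynomial in $1/\varepsilon$, unless P = NP. The instances use a mass-lumped reaction–diffusion operator. Rescaled to the unit square, it is a multiple of the operator $-\nu\Delta+I$ of the reconstruction experiment in [12], with $\nu$ proportional to the squared mesh size. The graph construction follows the method of [5].

**Theorem 6.1.** *There is $\Lambda$ such that (BC) is NP-hard for rational instances that satisfy Assumption 3.1 and (5.1), even if $d=M=2$, $f_1=1$, $f_2=0$, $c_i=0$, $J\ge0$, and there is no budget constraint. Unless P = NP, no algorithm approximates these instances within $1+\varepsilon$ in time polynomial in the encoding length and $1/\varepsilon$.*

*Proof.* **The graph.** Computing the independence number is NP-hard for planar graphs of maximum degree three [6]. Such a graph can be drawn in polynomial time in a grid of polynomial size, with internally disjoint lattice paths as edges [19].

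Enlarge the drawing by the factor $8$. On each resulting segment of length $8$, mark the positions $0,2,4,6,8$. On exactly one segment per edge, mark $0,2,3,5,6,8$ instead. Let $\mathcal P$ be the set of marked points. Consecutive points have $\ell^1$ distance at most $2$, and all other pairs have distance at least $3$. Each edge has been subdivided an even number of times, and each double subdivision raises the independence number by one. It therefore suffices to compute the independence number $\iota$ of the subdivided graph on $\mathcal P$.

**The operator.** Mesh a large square $\Omega$ by squares of side $1/4$, cut along parallel diagonals. The cells are blocks of $2\times2$ squares, and $h=1$. Let $A$ be the mass-lumped discretization of $-\Delta+4032$. On a triangle $\tau$ with nodal values $v_1,v_2,v_3$, lumping adds $\frac{|\tau|}{12}\sum_{i<k}(v_i-v_k)^2$ to $\int_\tau v^2$. This is a nonnegative quadratic form in $\nabla v$, so $A$ has the required form and is coercive. Items 1–5 of Assumption 3.1 hold with $\Lambda$ independent of the side of the square.

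The matrix of $A$ is $\mathsf A=256I-\mathsf B$, where $\mathsf B$ is the adjacency matrix of the square grid of interior nodes. For nodes $v,v'$ at grid distance $\rho$, the Neumann series gives

$$
2^{-8\rho-8}\le(\mathsf A^{-1})_{vv'}\le\sum_{k\ge\rho}4^k\,256^{-k-1}\le2^{-6\rho}.
$$

The load vector $l_S$ of a cell is nonnegative and supported within grid distance $2$ of the cell's center. Its central entry is $1/16$, and its entries sum to at most $1/4$. Put $G_{SS'}=l_S^T\mathsf A^{-1}l_{S'}\ge0$.

Let $b$ be the least even integer with $|\mathcal P|^22^{36-2b}\le1/4$. Place $\mathcal P$ on cell centers, with $b$ grid steps per unit length, and identify its points with their cells. Set $\gamma=2^{-16b-16}$. Adjacent points of $\mathcal P$ have $G_{SS'}\ge\gamma$. Distinct nonadjacent points have

$$
G_{SS'}\le2^{-4}2^{-6(3b-4)}=2^{36-2b}\gamma\le\frac{\gamma}{4|\mathcal P|^2}.
$$

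Both $N$ and $1/\gamma$ are polynomial in the size of the graph.

**The objective.** Let $\phi_S$ be the nodal basis function at the center of $S$, and define

$$
y_d=8\sum_S(G_{SS}+\gamma\mathbf 1_{S\in\mathcal P})\phi_S,\qquad J(y)=\langle A(y-y_d),y-y_d\rangle .
$$

This objective satisfies item 6 and (5.1) with an absolute constant. Writing $w_S=\omega_1|_S\in\{0,1\}$, we obtain

$$
F(\omega)=J(0)+\sum_{S\ne S'}G_{SS'}w_Sw_{S'}-\gamma\sum_{S\in\mathcal P}w_S .
$$

If $w$ selects $k$ points of $\mathcal P$ that span $e$ edges, then $k-e\le\iota$, and hence $F(\omega)-J(0)\ge\gamma(2e-k)\ge-\gamma\iota$. Selecting exactly a maximum independent set gives $F(\omega)-J(0)\le-\gamma\iota+\gamma/4$. Consequently, every binary control with $F(\omega)\le F_{BC}+\gamma/4$ determines

$$
\iota=\big\lceil(J(0)-F(\omega))/\gamma\big\rceil .
$$

This proves NP-hardness. Since $0\le F_{BC}\le J(0)\le CN$, the relative accuracy $\varepsilon=\gamma/(4CN)$ suffices. Its inverse is polynomial, which proves the second claim. ∎

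## 7. Conclusion

The convergence theory of SUR shows that binary controls approach the relaxed optimum as the grid is refined. Under Assumption 3.1, and for objectives that are strongly convex on $V$, we have shown that the integer optimum on a *given* grid can be approached up to any fixed fraction of the integrality gap in polynomially many steps. The reason is Theorem 4.4: a bounded number of flux parameters per dyadic face suffices on all scales at once. By Theorem 6.1, exact or fully polynomial algorithms for this class would imply P = NP.

Two questions remain open here. Pure $L^2$ tracking does not satisfy (5.1) uniformly in the mesh, and we do not know whether it admits a relative guarantee. We also do not know whether the runtime can be brought close to the linear runtime of SUR.
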